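\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vect}{vec}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Trace Norm Bounds for\\ Intermediate Variables Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Tensor decomposition-based models for knowledge graph completion need regularization to generalize. Xiao and Cao introduced intermediate variables regularization (IVR) for these models. Their main result says that each of the two halves of IVR bounds the overlapped trace norm, that the first bound can always be attained, and that the second sometimes cannot. We give a shorter, self-contained proof. By comparing the terms of the second half with unfoldings in \emph{other} modes, we obtain both bounds, and an explicit gap in the second, from one chain of two elementary inequalities. No Kronecker products, rank arguments or analysis of equality cases are needed. We recover the published statements when the power $\alpha$ is at most $2$ or there is a single block. For $\alpha>2$ and $K>1$ blocks the published inequalities are false, and the same proof gives them with the optimal correction factor $K^{\alpha/2-1}$.
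\end{abstract}

\section{Introduction}
The facts in a knowledge graph are triplets consisting of a head entity, a relation and a tail entity, so they form a partially observed tensor of order three. Knowledge graph completion (KGC) asks for the unobserved entries. Tensor decomposition-based (TDB) models predict them by multiplying a core tensor with three embedding matrices, and they control overfitting by adding a penalty to the training loss.

\citet{xiao2024} proposed a penalty that applies to a broad family of TDB models. Their intermediate variables regularization (IVR) charges for the partial products that arise when the predicted tensor is evaluated. Their main theoretical result, Propositions 1 and 2 of their paper, splits IVR into two halves and asserts that each bounds the overlapped trace norm of the predicted tensor. It also asserts that every tensor has a decomposition attaining the first bound, while some tensor has no decomposition attaining the second.

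Their proof, the only earlier one we know of, treats the two halves separately. Each half is matched with its own Kronecker factorizations of the three unfoldings, and a variational formula for the trace norm is applied to these. For non-attainment, the proof turns to the equality case of that formula, extracts conditions on the ranks of three Kronecker products, and shows that the resulting equations have no integer solution.

We observe that the second half needs no argument of its own. A tensor with two embedding matrices attached is obtained from a tensor with one attached by a matrix multiplication. Submultiplicativity of the Frobenius norm therefore carries the first estimate into the second, with a change of mode. Either of the two matrices can be detached, so the largest of the three trace norms can be counted twice and the smallest dropped. This proves the second bound and its non-attainment in the same line.

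The published statement needs one correction. Its proof distributes the power $\alpha/2$ over a sum of $K$ blocks, which is valid only for $\alpha\le2$ or $K=1$. Outside this range the inequalities themselves fail. We carry a factor $\kappa$ that equals $1$ inside the range and is best possible outside it.

Our contributions are the following.
\begin{enumerate}
\item We derive both bounds from one chain of inequalities, and replace the equality and rank analysis by an explicit gap.
\item We put the optimal decomposition of \citet{xiao2024} in a basis-free form, in which one trace identity verifies it.
\item We find the exact range of $\alpha$ and $K$ in which the published inequalities hold, and the optimal constant elsewhere.
\end{enumerate}

\section{Related Work}
\paragraph{Tensor Decomposition Based Models}
CP \citep{lacroix2018}, ComplEx \citep{trouillon2017} and TuckER \citep{balazevic2019} are standard TDB models. \citet{xiao2024} wrote these and others as block-term decompositions \citep{delathauwer2008} whose blocks share a core. We work in their setting and use the tensor notation of \citet{kolda2009}.

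\paragraph{Regularization}
The trace norm of a matrix is the least value of $\|\bm U\|_F\|\bm V\|_F$ over its factorizations $\bm{UV}$. This classical fact underlies the method of \citet{srebro2004}, and we reprove the easy direction, which is the one we use. \citet{signoretto2013} applied the variational formula to each unfolding in the overlapped trace norm, a norm studied by \citet{tomioka2011}. In KGC, the penalties N3 \citep{lacroix2018} and DURA \citep{zhang2020} were related to tensor nuclear norms through the AM--GM inequality. We use AM--GM in the same way, as do \citet{xiao2024}. Our decomposition attaining the first bound is theirs up to a change of basis and zero padding, and is a rescaled higher-order singular value decomposition \citep{delathauwer2000}. Only its verification is shortened here.

\paragraph{Tensor Nuclear Norm}
\citet{hu2015} proved that the tensor nuclear norm \citep{friedland2018} dominates the trace norm of every unfolding. That paper also uses an identity matrix, viewed as a tensor, as an extremal example, and bounds the nuclear norm by expanding a tensor into fibers. The same example appears in Proposition~\ref{prop:2}, and a similar expansion proves Proposition~\ref{prop:3}.

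\section{Methods}
Section~\ref{sec:form} fixes the class of decompositions, and Section~\ref{sec:ivr} writes IVR in a notation that treats the three modes alike. Section~\ref{sec:theory} states the results.

\subsection{General Form}
\label{sec:form}
A \emph{decomposition} of $\bm X\in\mathbb R^{I_1\times I_2\times I_3}$ is an expression
\begin{equation}
\bm X=\sum_{d=1}^{K}\bm W\times_1\bm A_{1d}\times_2\bm A_{2d}\times_3\bm A_{3d},
\qquad \bm W\in\mathbb R^{P\times P\times P},\quad \bm A_{nd}\in\mathbb R^{I_n\times P},
\label{eq:form}
\end{equation}
where $K$ and $P$ are any positive integers. In the notation of \citet{xiao2024}, $K=D/P$ and $(\bm A_{1d},\bm A_{2d},\bm A_{3d})=(\bm H_{:d:},\bm R_{:d:},\bm T_{:d:})$. TuckER has $K=1$, and CP has $P=1$ and $\bm W=1$.

The unfolding $\bm Y_{(n)}$ of a tensor $\bm Y$ lists its entries in a matrix whose rows are labelled by the $n$th index. In particular, $\|\bm Y_{(n)}\|_F=\|\bm Y\|_F$. The mode product is defined by $(\bm Y\times_n\bm A)_{(n)}=\bm A\bm Y_{(n)}$, and products in different modes commute.

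\subsection{Intermediate Variables Regularization}
\label{sec:ivr}
Throughout, $(l,m,n)$ denotes a permutation of $(1,2,3)$. Block $d$ of Eq.~\eqref{eq:form} gives rise to the norms
\[
a_{nd}=\|\bm A_{nd}\|_F,\qquad
b_{nd}=\|\bm W\times_l\bm A_{ld}\times_m\bm A_{md}\|_F,\qquad
c_{nd}=\|\bm W\times_n\bm A_{nd}\|_F .
\]
Fix a power $\alpha>0$ and coefficients $\lambda_1,\dots,\lambda_4>0$, and put
\[
F_n=\sum_{d=1}^K\bigl(\lambda_1a_{nd}^\alpha+\lambda_4b_{nd}^\alpha\bigr),\qquad
G_m=\sum_{d=1}^K\bigl(\lambda_2(a_{nd}a_{ld})^\alpha+\lambda_3c_{md}^\alpha\bigr).
\]
The sums $F=F_1+F_2+F_3$ and $G=G_1+G_2+G_3$ are the right-hand sides of Eqs.~(5) and (6) of \citet{xiao2024}. IVR, their Eq.~(3), is $F+G$.

\subsection{Theoretical Analysis}
\label{sec:theory}
The trace norm $\|\cdot\|_*$ of a matrix is the sum of its singular values. Define
\[
\ell_n=\|\bm X_{(n)}\|_*^{\alpha/2},\qquad
L(\bm X;\alpha)=\ell_1+\ell_2+\ell_3,\qquad
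\kappa=\max\{1,K^{\alpha/2-1}\}.
\]
Here $L$ is the overlapped trace norm with power $\alpha$. Both bounds on $L$ come from the chain
\begin{equation}
\|\bm X_{(n)}\|_*\;\le\;\sum_{d=1}^K a_{nd}\,b_{nd}\;\le\;\sum_{d=1}^K (a_{nd}a_{ld})\,c_{md},
\label{eq:chain}
\end{equation}
which is part of Lemma~\ref{lem} in Appendix~\ref{app:proofs}. The middle sum involves the variables of $F_n$. The last involves those of $G_m$, and $m$ may be either of the two modes other than $n$.

\begin{proposition}
\label{prop:1}
Every decomposition of every tensor $\bm X$ satisfies
\begin{equation}
2\sqrt{\lambda_1\lambda_4}\,L(\bm X;\alpha)\le\kappa F .
\label{eq:first}
\end{equation}
Every $\bm X$ has a decomposition with $K=1$, and hence $\kappa=1$, that gives equality.
\end{proposition}

\begin{proposition}
\label{prop:2}
Every decomposition of every tensor $\bm X$ satisfies
\begin{equation}
2\sqrt{\lambda_2\lambda_3}\,\Bigl(L(\bm X;\alpha)+\max_n\ell_n-\min_n\ell_n\Bigr)\le\kappa G .
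\label{eq:second}
\end{equation}
In particular, $2\sqrt{\lambda_2\lambda_3}\,L(\bm X;\alpha)\le\kappa G$. This last inequality is strict for every decomposition of the tensor $\bm X'\in\mathbb R^{2\times1\times2}$ with entries $\bm X'_{i1k}=\delta_{ik}$.
\end{proposition}

The proofs are in Appendix~\ref{app:proofs}. When $\alpha\le2$ or $K=1$ we have $\kappa=1$, and these statements contain Propositions 1 and 2 of \citet{xiao2024}. Their attainment claim is recovered unchanged for every $\alpha$. In the remaining cases, Section~\ref{sec:examples} shows that $\kappa$ cannot be omitted. For a fixed architecture $\kappa$ is a constant, so their conclusion that IVR controls $L$ stands.

\citet{xiao2024} also refine the first bound for CP by means of the tensor nuclear norm
\[
\|\bm X\|_*=\inf\Bigl\{\sum_s\|\bm u_s\|\,\|\bm v_s\|\,\|\bm w_s\| \;:\; \bm X=\sum_s\bm u_s\circ\bm v_s\circ\bm w_s\Bigr\},
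\]
where the sums are finite and $\circ$ is the outer product. When stated for $G$, the refinement holds for every core. It is not used in the proofs of the two propositions above.

\begin{proposition}
\label{prop:3}
Every decomposition of every tensor $\bm X$ satisfies
\[
2\sqrt{\lambda_2\lambda_3}\,L(\bm X;\alpha)\le6\sqrt{\lambda_2\lambda_3}\,\|\bm X\|_*^{\alpha/2}\le\kappa G .
\]
\end{proposition}

For CP we have $b_{nd}=a_{ld}a_{md}$ and $c_{nd}=a_{nd}$, so $F$ is $G$ with $(\lambda_2,\lambda_3)$ replaced by $(\lambda_4,\lambda_1)$. Taking $\alpha=2$ gives their Proposition 3.

\section{Examples}
\label{sec:examples}
Section~\ref{sec:upper} shows that the inequalities need the factor $\kappa$. Section~\ref{sec:equality} shows that the non-attainment claim needs it too, and explains why our tensor $\bm X'$ differs from the published one.

\subsection{Upper Bounds}
\label{sec:upper}
Take $I_1=I_2=I_3=P=1$, $\bm W=t^{-3}$ and all $\bm A_{nd}=t$, where $t>0$. Then $\bm X=K$ and
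\[
L=3K^{\alpha/2},\qquad
F=3K(\lambda_1t^{\alpha}+\lambda_4t^{-\alpha}),\qquad
G=3K(\lambda_2t^{2\alpha}+\lambda_3t^{-2\alpha}).
\]
The minima of $F$ and $G$ over $t$ are $6K\sqrt{\lambda_1\lambda_4}$ and $6K\sqrt{\lambda_2\lambda_3}$. Thus for $\alpha\ge2$ neither bound on $L$ holds with a factor smaller than $K^{\alpha/2-1}$. Padding with zeros extends the example to all $P$ and all tensor sizes. For instance, with $\alpha=3$, $K=4$, $t=1$ and all $\lambda_i=1$, both published inequalities would read $48\le24$.

\subsection{Equality Cases}
\label{sec:equality}
\paragraph{Omitting $\kappa$}
If $\alpha>2$, every tensor has a decomposition with $G=2\sqrt{\lambda_2\lambda_3}\,L$. For $\bm X=\bm 0$, take all factors to be zero. Otherwise, start from a one-block decomposition, repeat the block $K$ times, and multiply the core and all factors by $K^{-1/4}$. This preserves $\bm X$ and multiplies $G$ by $K^{1-\alpha/2}$, so $G<2\sqrt{\lambda_2\lambda_3}\,L$ for large $K$. Now multiply the factors by $t\ge1$ and the core by $t^{-3}$. The tensor is again preserved, while $G$ is continuous in $t$ and tends to infinity. Some $t$ therefore gives equality.

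\paragraph{The Diagonal Tensor}
The example of non-attainment in \citet{xiao2024} is $\sum_{d=1}^2\bm e_d\circ\bm e_d\circ\bm e_d$, and the argument there asserts that equality forces $K=1$. At $\alpha=2$ this is not so. Take $P=1$, $K=2$, $\bm A_{nd}=t\bm e_d$ and $\bm W=t^{-3}$ with $t^8=\lambda_3/\lambda_2$. Then $L=6$ and $G=12\sqrt{\lambda_2\lambda_3}$, so the bound is attained. The tensor $\bm X'$ of Proposition~\ref{prop:2} repairs the claim at this value of $\alpha$.

\section{Conclusion}
The two trace norm bounds for IVR are consecutive steps of a single estimate. The second step offers a choice of mode, and this choice shows that the second bound is never attained when the trace norms of the unfoldings are not all equal. The argument covers all powers and all numbers of blocks. Like the original result, it concerns the unweighted penalty, and we have not analyzed the version that is weighted by the training triplets.

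\appendix

\section{Logical Rules}
\label{app:rules}
In an appendix, \citet{xiao2024} also characterize the cores that can express three kinds of logical rule. That result is independent of the bounds. For completeness we prove it here, condensing their reduction to linear equations into matrix form.

For $\bm h,\bm r,\bm t\in(\mathbb R^P)^K$, the score defined by Eq.~\eqref{eq:form} is
\[
f(\bm h,\bm r,\bm t)=\sum_{d=1}^K\bm h_d^T\bm M(\bm r_d)\,\bm t_d,
\qquad \bm M(\bm\rho)=\sum_{q=1}^P\rho_q\bm W_{:q:}.
\]
The model \emph{learns symmetry} if some $\bm r\ne\bm0$ satisfies $f(\bm h,\bm r,\bm t)=f(\bm t,\bm r,\bm h)$ for all $\bm h,\bm t$. It \emph{learns antisymmetry} if the same holds with a minus sign. It \emph{learns inversion} if for each $\bm r$ some $\bm r'$ satisfies $f(\bm h,\bm r,\bm t)=f(\bm t,\bm r',\bm h)$ for all $\bm h,\bm t$. Let $\bm B=\bm W_{(2)}^T$, so that $\bm B\bm\rho=\vect\bm M(\bm\rho)$. Let $\bm S$ be the permutation matrix with $\bm S\vect(\bm M)=\vect(\bm M^T)$ for all $P\times P$ matrices $\bm M$.

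\begin{theorem}[\citealp{xiao2024}]
The model learns symmetry iff $\rank(\bm B-\bm{SB})<P$, antisymmetry iff $\rank(\bm B+\bm{SB})<P$, and inversion iff $\rank\bm B=\rank[\bm B,\bm{SB}]$.
\end{theorem}

\begin{proof}
Two bilinear forms agree exactly when their matrices do. Hence $f(\bm h,\bm r,\bm t)=\pm f(\bm t,\bm r',\bm h)$ for all $\bm h,\bm t$ iff $\bm B\bm r_d=\pm\bm{SB}\bm r'_d$ for every $d$. With $\bm r'=\bm r$, a nonzero solution exists iff $\bm B\mp\bm{SB}$ has a nonzero kernel, which proves the first two claims. Inversion says that the column space of $\bm B$ lies in that of $\bm{SB}$. These spaces have the same dimension, so this holds iff they coincide, that is, iff $\rank\bm B=\rank[\bm B,\bm{SB}]$.
\end{proof}

\section{Proofs}
\label{app:proofs}
One lemma supplies the inequalities in both Proposition~\ref{prop:1} and Proposition~\ref{prop:2}.

\begin{lemma}
\label{lem}
For every decomposition and every permutation $(l,m,n)$, Eq.~\eqref{eq:chain} holds, and
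\[
2\sqrt{\lambda_1\lambda_4}\,\ell_n\le\kappa F_n,\qquad
2\sqrt{\lambda_2\lambda_3}\,\ell_n\le\kappa G_m .
\]
\end{lemma}

\begin{proof}
If $\bm U$ has columns $\bm u_p$ and $\bm V$ has rows $\bm v_p^T$, then $\bm{UV}=\sum_p\bm u_p\bm v_p^T$. The triangle and Cauchy--Schwarz inequalities give
\[
\|\bm{UV}\|_F\le\|\bm{UV}\|_*\le\sum_p\|\bm u_p\|\,\|\bm v_p\|\le\|\bm U\|_F\|\bm V\|_F .
\]
Apply this to the matrix products in
\begin{align*}
\bm X_{(n)}&=\sum_d\bm A_{nd}\,(\bm W\times_l\bm A_{ld}\times_m\bm A_{md})_{(n)},\\
(\bm W\times_l\bm A_{ld}\times_m\bm A_{md})_{(l)}&=\bm A_{ld}\,(\bm W\times_m\bm A_{md})_{(l)} .
\end{align*}
The first line yields $\|\bm X_{(n)}\|_*\le\sum_da_{nd}b_{nd}$, and the second yields $b_{nd}\le a_{ld}c_{md}$. This proves Eq.~\eqref{eq:chain}.

For $x_d,y_d\ge0$ and $\lambda,\mu>0$ we have
\begin{equation}
2\sqrt{\lambda\mu}\,\Bigl(\sum_{d=1}^Kx_dy_d\Bigr)^{\alpha/2}
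\le\kappa\sum_{d=1}^K2\sqrt{\lambda\mu}\,(x_dy_d)^{\alpha/2}
\le\kappa\sum_{d=1}^K\bigl(\lambda x_d^\alpha+\mu y_d^\alpha\bigr).
\label{eq:scalar}
\end{equation}
The first step holds because $s\mapsto s^{\alpha/2}$ is subadditive for $\alpha\le2$ and convex for $\alpha\ge2$. The second is AM--GM. Applying Eq.~\eqref{eq:scalar} to the two sums in Eq.~\eqref{eq:chain} gives the two remaining claims.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:1}]
Summing $2\sqrt{\lambda_1\lambda_4}\,\ell_n\le\kappa F_n$ over $n$ gives Eq.~\eqref{eq:first}.

For equality, let $\bm Q_n=(\bm X_{(n)}\bm X_{(n)}^T)^{1/4}$ be the positive semidefinite fourth root, and let $\bm Q_n^+$ be its pseudoinverse. Then $\Tr\bm Q_n^2=\|\bm X_{(n)}\|_*$. Also $\bm Q_n\bm Q_n^+$ projects onto the column space of $\bm X_{(n)}$, so $\bm X\times_n(\bm Q_n\bm Q_n^+)=\bm X$. Take $K=1$, drop the index $d$, and set
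\[
t=(\lambda_4/\lambda_1)^{1/(2\alpha)},\qquad
\bm A_n=t\bm Q_n,\qquad
\bm W=t^{-3}\bm X\times_1\bm Q_1^+\times_2\bm Q_2^+\times_3\bm Q_3^+ .
\]
Then $\bm W\times_l\bm A_l\times_m\bm A_m=t^{-1}\bm X\times_n\bm Q_n^+$, and multiplying by $\bm A_n$ in mode $n$ returns $\bm X$. Moreover,
\[
a_n^2=t^2\Tr\bm Q_n^2,\qquad
b_n^2=t^{-2}\Tr(\bm Q_n^+\bm Q_n^4\bm Q_n^+)=t^{-2}\Tr\bm Q_n^2 .
\]
Hence $F_n=(\lambda_1t^\alpha+\lambda_4t^{-\alpha})\,\ell_n=2\sqrt{\lambda_1\lambda_4}\,\ell_n$ for each $n$. To make the core cubical, pad it with zeros to size $P=\max_nI_n$ and append zero columns to the $\bm A_n$. This changes neither $\bm X$ nor any of the norms.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:2}]
Number the modes so that $\ell_1\ge\ell_2\ge\ell_3$. Lemma~\ref{lem} with $(m,n)=(1,2)$, $(2,1)$ and $(3,1)$ gives
\[
\kappa G\ge2\sqrt{\lambda_2\lambda_3}\,(\ell_2+\ell_1+\ell_1)
=2\sqrt{\lambda_2\lambda_3}\,\bigl(L(\bm X;\alpha)+\ell_1-\ell_3\bigr),
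\]
which is Eq.~\eqref{eq:second}. Two unfoldings of $\bm X'$ are the $2\times2$ identity matrix, of trace norm $2$. The other is the row $(1,0,0,1)$, of trace norm $\sqrt2$. Thus $\max_n\ell_n>\min_n\ell_n$ for $\bm X'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:3}]
Each unfolding of $\bm u\circ\bm v\circ\bm w$ has trace norm $\|\bm u\|\|\bm v\|\|\bm w\|$. The triangle inequality therefore gives $\|\bm X_{(n)}\|_*\le\|\bm X\|_*$, and the first inequality follows. For the second, expand Eq.~\eqref{eq:form} as
\[
\bm X=\sum_{d=1}^K\sum_{p,q=1}^P(\bm W\times_1\bm A_{1d})_{:pq}\circ(\bm A_{2d})_{:p}\circ(\bm A_{3d})_{:q}.
\]
Cauchy--Schwarz over the pairs $(p,q)$ gives $\|\bm X\|_*\le\sum_dc_{1d}\,a_{2d}a_{3d}$. By Eq.~\eqref{eq:scalar}, $2\sqrt{\lambda_2\lambda_3}\,\|\bm X\|_*^{\alpha/2}\le\kappa G_1$. The same holds for $G_2$ and $G_3$ by symmetry, and we add the three bounds. For CP the expansion has exactly $D$ terms, so the proof also applies when the definition of $\|\bm X\|_*$ is restricted to $D$ terms, as it is in \citet{xiao2024}.
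\end{proof}

\end{document}
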